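# Short Proofs for Fixed Budget Best Arm Identification in Unimodal Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof of the lower bound of Ghosh, Hanawal and Zlatanov for fixed budget best arm identification in unimodal bandits. Their theorem says that, for a large enough budget $T$, every policy errs with probability at least $\frac16\exp(-15T/\bar H)$ on one of two Gaussian instances, where $\bar H$ is the complexity of that instance. We obtain $\frac13\exp(-5T/\bar H)$ on the same instances, for every $T$, from one application of the inequality of arithmetic and geometric means. We also revisit their upper bound for the algorithm FB-BAUB. Its printed constants are too strong, and we give a counterexample. We then prove the bound $6\exp(-T\Delta^2/(36\beta^2))$ for $\beta$ sub-Gaussian arms whose neighboring means differ by at least $\Delta$. This bound has no $\log K$ factor, and its exponent is sharp for FB-BAUB. The same argument shows that a simpler algorithm attains the printed bound.

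## 1 Introduction

In fixed budget best arm identification (BAI), a learner draws $T$ rewards from $K$ arms and then names the arm it believes to have the largest mean. A bandit is unimodal if its means rise to a single peak and then fall. Ghosh et al. (2024) showed that under this structure the exponent of the error probability need not deteriorate as $K$ grows. Their result consists of a lower bound for all policies (their Theorem 1) and an upper bound for the algorithm FB-BAUB (their Theorem 2). Throughout, numbering and constants refer to the submitted version of their paper.

The lower bound accounts for most of their analysis. It starts from a base instance and forms two more, each by raising one neighbor of the best arm. Each new instance is then compared with the base instance. This requires uniform concentration of empirical Kullback–Leibler (KL) divergences, a truncation of the pull counts, a change of measure on a good event, and a pigeonhole argument over the budget. A condition on $T$ finally absorbs the concentration error.

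We compare the two new instances directly with each other. They differ at each arm by at most twice the larger of the two gaps, so every round can be charged that amount, whichever arm is pulled. What remains is a pointwise inequality between three Gaussian densities.

Our contributions are the following.

- We prove the lower bound in a few lines, with better constants and no condition on the budget (Theorem 1). The proof uses no divergences, concentration inequalities, pull counts or cited results.
- We show that the printed upper bound is false for FB-BAUB (Proposition 1), so it cannot be reproved verbatim.
- We give one short argument that yields the sharp exponent for FB-BAUB, and the printed bound for a variant that samples two arms per phase instead of four (Theorem 2).

Appendix A contains the complete proofs.

## 2 Related Work

**Unimodal Best Arm Identification:** Locating a peak by comparing two interior points goes back to Kiefer (1953). Yu & Mannor (2011) adapted the method to noisy rewards. FB-BAUB descends from their algorithm and first appeared, under the name UB3, in Ghosh et al. (2023). Poiani et al. (2025) study the fixed confidence problem. Balagopalan et al. (2026) convert fixed confidence algorithms into fixed budget ones, which gives unimodal guarantees in terms of other complexity measures.

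**Lower Bounds:** The flipping construction and the proof by empirical KL divergences come from Carpentier & Locatelli (2016), who build on Audibert et al. (2010) and Kaufmann et al. (2016). Atsidakou et al. (2022) give a Gaussian version. Ghosh et al. (2023; 2024) follow this route, and we know of no other published proof of their unimodal bound. A shorter general route to fixed budget lower bounds combines the chain rule for KL divergence, the data processing inequality and an estimate of the binary divergence; see Kaufmann et al. (2016) and Degenne (2023). Our proof needs none of these three tools.

**Second Moment Changes of Measure:** Our Lemma 1 is a linearized Gaussian form of the classical $\chi^2$ change of measure, and we do not claim that technique as new. It underlies the bound of Chapman & Robbins (1951) and the constrained risk inequality of Brown & Low (1996), which also treats two hypotheses asymmetrically. Huang et al. (2026) use a version for adaptive sampling to prove lower bounds for batched bandits with limited memory. Our contribution is the observation that this inequality, applied to the two flipped instances in the right order, already gives the whole theorem.

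## 3 Problem Setup

### 3.1 Notations

The arms are $\mathcal A=\{1,\dots,K\}$, with $K\ge3$. A mean vector $\boldsymbol\mu\in\mathbb R^K$ is *unimodal* with best arm $k^*$ if
$$\mu_1<\dots<\mu_{k^*}>\dots>\mu_K .$$
We write $d_k=\mu_{k^*}-\mu_k$. A reward $X$ is *$\beta$ sub-Gaussian* if $\mathbb E\,e^{z(X-\mathbb EX)}\le e^{z^2\beta^2/2}$ for all real $z$. The standard normal density and distribution function are $\varphi$ and $\Phi$.

### 3.2 Learning setup

In round $t=1,\dots,T$, a policy chooses an arm $a_t$ using the earlier rewards and its own internal randomness. It then receives a fresh reward from that arm. After round $T$ it outputs an arm $k_T$. We write $P_{\boldsymbol\mu}$ for the law of this interaction when the means are $\boldsymbol\mu$.

### 3.3 Problem Dependent Complexity

The lower and upper bounds are expressed, respectively, through
$$\bar H(\boldsymbol\mu)=\sum_{k\in\{k^*-1,\,k^*+1\}\cap\mathcal A}\frac1{d_k^2}
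\qquad\text{and}\qquad
\Delta=\min_{2\le k\le K}|\mu_k-\mu_{k-1}| .$$

## 4 Lower Bound for Fixed Budget BAI of Unimodal Bandits

In this section all rewards are Gaussian with variance one. Fix a unimodal $\boldsymbol\mu$ with $1<k^*<K$. For $i\in\{k^*-1,k^*+1\}$, define the *flipped instance* $\boldsymbol\mu^i$ by
$$\mu^i_i=\mu_i+2d_i,\qquad \mu^i_k=\mu_k\quad(k\ne i).$$
It is unimodal with best arm $i$. One neighbor of $i$ is $k^*$, with gap $d_i$. The other neighbor, if it exists, has mean below $\mu_i$ and hence gap above $2d_i$. Therefore
$$\bar H(\boldsymbol\mu^i)\le\frac1{d_i^2}+\frac1{4d_i^2}=\frac5{4d_i^2}. \tag{1}$$

**Theorem 1.** *For every budget $T\ge1$ and every policy,*
$$\max_{i\in\{k^*-1,\,k^*+1\}}\left[P_{\boldsymbol\mu^i}(k_T\ne i)\,\exp\left(\frac{5T}{\bar H(\boldsymbol\mu^i)}\right)\right]\ge\frac13. \tag{2}$$

*Proof.* See Appendix A.1. □

Theorem 1 of Ghosh et al. (2024) is (2) with $15$ in place of $5$ and $1/6$ in place of $1/3$. It further assumes that the means of $\boldsymbol\mu$ lie in $[1/4,1/2]$ and that $T$ exceeds a threshold of order $\bar H\log(TK)$. It therefore follows from Theorem 1.

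The same argument gives a bound in terms of the complexity of the base instance.

**Corollary 1.** *For every $T\ge 1$, every policy errs with probability at least $\frac13\exp(-8T/\bar H(\boldsymbol\mu))$ on one of $\boldsymbol\mu$, $\boldsymbol\mu^{k^*-1}$ and $\boldsymbol\mu^{k^*+1}$.*

*Proof.* See Appendix A.2. □

## 5 FB-BAUB Algorithm

FB-BAUB maintains an interval of arms and removes about a third of it in each phase. We number the phases backwards, so that phase $0$ comes last.

The algorithm is described by interval sizes $u_0<u_1<\cdots$, with $u_m\le2u_{m-1}$, and by sample counts $n_m$. Let $L$ be the least index with $u_L\ge K$. Ties between empirical means are broken arbitrarily.

**ALGO 1: Interval elimination**

1. Set $\mathcal B=\mathcal A$.
2. For $m=L,L-1,\dots,1$:
   - Let $k^M$ and $k^N$ be the first and last arms of $\mathcal B$. Set $k^A=k^N-u_{m-1}$ and $k^B=k^M+u_{m-1}$.
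   - Draw $n_m$ fresh rewards from each arm in $\{k^M,k^A,k^B,k^N\}$.
   - If $k^M$ or $k^A$ has the largest empirical mean in this phase, set $\mathcal B=\{k^M,\dots,k^B-1\}$. Otherwise set $\mathcal B=\{k^A+1,\dots,k^N\}$.
3. (Phase $0$.) Draw $n_0$ fresh rewards from each arm of $\mathcal B$, and output the arm with the largest empirical mean.

Phase $m\ge1$ starts with $u_{m-1}<|\mathcal B|\le u_m$ and ends with $|\mathcal B|=u_{m-1}$. Hence $k^A,k^B\in\mathcal B$ and
$$k^B-k^A\ge s_m:=2u_{m-1}+1-u_m\ge1. \tag{3}$$

**FB-BAUB** uses the phase budgets $N_m=\frac T3(2/3)^{\min\{m,L-2\}}$ of Ghosh et al. (2024, Eq. (5)), which sum to at most $T$, together with
$$u_m=\lceil3(3/2)^m\rceil,\qquad n_0=\lceil N_0/3\rceil,\qquad n_m=\lceil N_m/4\rceil\quad(m\ge1). \tag{4}$$

**The two-probe variant** samples and compares only $k^A$ and $k^B$, and uses
$$u_0=1,\qquad u_m=\lceil4u_{m-1}/3\rceil,\qquad n_m=\left\lceil\frac{mT}{6s_m^2}\right\rceil\quad(m\ge1). \tag{5}$$
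A single arm survives phase $1$, so phase $0$ draws no samples.

### 5.1 Comparison with the original description

Ghosh et al. analyze FB-BAUB with all rounding suppressed. We make two roundings explicit.

1. *Positions.* We discard the inner probe on the losing side together with the arms beyond it, whereas their pseudo-code keeps that probe. Some change is necessary. When four arms remain, their pseudo-code sets $k^A=k^B$ and can lose the best arm even without noise.
2. *Sample counts.* They treat these as integers, and we round them up. This costs fewer than $4(L+1)=O(\log K)$ extra pulls, and none when the counts are integers. To enforce a hard budget $T>4(L+1)$ in general, replace $T$ by $T-4(L+1)$ in the algorithm and in Theorem 2.

## 6 Performance Guarantee of FB-BAUB

Put $x=T\Delta^2/\beta^2$. Theorem 2 of Ghosh et al. (2024) asserts that the error probability of FB-BAUB is at most
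$$2e^{-Kx/32}+2e^{-Kx/72}+2e^{-x/24}+2(L-2)e^{-x/8}, \tag{6}$$
with $L=\log_{3/2}(K/3)$ left unrounded. We prove the following.

**Theorem 2.** *Consider any unimodal instance with $\beta$ sub-Gaussian rewards. Before sample counts are rounded, both algorithms of Section 5 use at most $T$ pulls. Moreover:*

*(a) FB-BAUB satisfies $P(k_T\ne k^*)\le6e^{-x/36}$.*

*(b) The two-probe variant satisfies $P(k_T\ne k^*)\le2e^{-x/24}$.*

*Proof.* See Appendix A.3. □

Part (a) gives the exponent of order $T\Delta^2$ announced by Ghosh et al., and removes their factor $\log K$. The bound in part (b) is the third term of (6) alone. The next result shows that the constant $36$ in part (a) cannot be lowered.

**Proposition 1.** *Let $K\ge7$, let $T$ be a multiple of $9$, and let arm $k$ have distribution $N(-k\Delta,\beta^2)$. Then FB-BAUB errs with probability at least $\Phi(-\sqrt{x/18})$. In particular, the bound (6) fails for all large such $T$.*

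*Proof.* See Appendix A.4. □

The proposition uses only the last phase, in which three consecutive arms are sampled $T/9$ times each. It is therefore unaffected by the choices in Section 5.1. One cause of the discrepancy is that the original proof applies the tail bound for a single empirical mean to a difference of two, whose variance is twice as large.

## 7 Conclusion

The fixed budget lower bound for unimodal bandits follows from a direct comparison of the two flipped instances, and it holds for every budget. The upper bound follows from one estimate per phase and a geometric series. The two bounds still involve different quantities, $\bar H$ and $\Delta^{-2}$, and we have not addressed that gap.

## A Appendix

### A.1 Proof of Theorem 1

**Lemma 1.** *Suppose the rewards are Gaussian with variance one, and let $\boldsymbol\lambda,\boldsymbol\nu\in\mathbb R^K$ satisfy $|\lambda_k-\nu_k|\le D$ for all $k$. Then for every policy and every arm $i$,*
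$$2P_{\boldsymbol\lambda}(k_T=i)\le e^{TD^2}P_{\boldsymbol\nu}(k_T=i)+1 .$$

*Proof.* The inequality is preserved by averaging, so we may fix the internal randomness of the policy. Then $a_t$ is a function of the earlier rewards $y_1,\dots,y_{t-1}$, and $k_T$ is a function of $y=(y_1,\dots,y_T)$. Under any mean vector $\boldsymbol\theta\in\mathbb R^K$, unimodal or not, $y$ has the probability density
$$f_{\boldsymbol\theta}(y)=\prod_{t=1}^T\varphi(y_t-\theta_{a_t}).$$
Let $\boldsymbol\rho=2\boldsymbol\lambda-\boldsymbol\nu$. Apply the identity $\varphi(z)^2=e^{\delta^2}\varphi(z-\delta)\varphi(z+\delta)$ to each factor, with $z=y_t-\lambda_{a_t}$ and $\delta=\nu_{a_t}-\lambda_{a_t}$. Together with the inequality of arithmetic and geometric means, this gives
$$2f_{\boldsymbol\lambda}\le2\sqrt{e^{TD^2}f_{\boldsymbol\nu}\,f_{\boldsymbol\rho}}\le e^{TD^2}f_{\boldsymbol\nu}+f_{\boldsymbol\rho}.$$
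Integrate over $\{k_T=i\}$. The last term contributes at most $1$. □

*Proof of Theorem 1.* Name the two neighbors of $k^*$ as $i$ and $j$, with $d_i\le d_j$. Let $\varepsilon_i$ and $\varepsilon_j$ be the error probabilities on $\boldsymbol\mu^i$ and $\boldsymbol\mu^j$. These two vectors differ by $2d_i$ at arm $i$, by $2d_j$ at arm $j$, and nowhere else.

Apply Lemma 1 with $\boldsymbol\lambda=\boldsymbol\mu^i$, $\boldsymbol\nu=\boldsymbol\mu^j$ and $D=2d_j$. The output $i$ is correct on $\boldsymbol\mu^i$ and wrong on $\boldsymbol\mu^j$, so $2(1-\varepsilon_i)\le e^{4Td_j^2}\varepsilon_j+1$. By (1),
$$1\le2\varepsilon_i+\varepsilon_j\exp\left(\frac{5T}{\bar H(\boldsymbol\mu^j)}\right).$$
The right side is at most three times the maximum in (2). □

### A.2 Proof of Corollary 1

*Proof.* Keep $i$ as above, so that $\bar H(\boldsymbol\mu)\le2/d_i^2$. Let $\varepsilon$ be the error probability on $\boldsymbol\mu$. Lemma 1 with $\boldsymbol\lambda=\boldsymbol\mu^i$, $\boldsymbol\nu=\boldsymbol\mu$ and $D=2d_i$ gives
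$$1\le2\varepsilon_i+e^{4Td_i^2}\varepsilon\le3e^{8T/\bar H(\boldsymbol\mu)}\max\{\varepsilon_i,\varepsilon\}. \qquad\square$$

### A.3 Proof of Theorem 2

*Proof.* Suppose that $\mu_a-\mu_b\ge s\Delta$ with $s>0$, and that each of the two arms receives $n$ fresh samples. The difference of the empirical means is $\beta\sqrt{2/n}$ sub-Gaussian, so the Chernoff bound gives
$$P(\hat\mu_b\ge\hat\mu_a)\le\exp\left(-\frac{ns^2\Delta^2}{4\beta^2}\right). \tag{7}$$
Let $p_m$ be the right side of (7) at $n=n_m$ and $s=s_m$, where $s_0:=1$.

Condition on the past at the start of phase $m\ge1$, and suppose $k^*\in\mathcal B$. If $k^A<k^*<k^B$, then $k^*$ survives. If $k^*\le k^A$, it is lost only when $k^B$ or $k^N$ has an empirical mean at least that of $k^A$. By (3) and unimodality, both of these arms have mean at most $\mu_{k^A}-s_m\Delta$. The case $k^*\ge k^B$ is symmetric.

Hence phase $m$ loses $k^*$ with probability at most $2p_m$ for FB-BAUB, and at most $p_m$ for the two-probe variant. In phase $0$ of FB-BAUB the best arm has two rivals, so the bound $2p_0$ holds there too.

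**(a)** Let $q=e^{-x/36}$. We may assume $q\le1/4$, since otherwise the claim is trivial. As $n_0\ge T/9$, we have $p_0\le q$. For $m\ge1$, (3) and (4) give $s_m\ge(3/2)^m$ and $n_m\ge\frac T{12}(2/3)^m$. By Bernoulli's inequality,
$$n_ms_m^2\ge\frac T8\left(\frac32\right)^{m-1}\ge\frac T9\cdot\frac{m+1}2 .$$
Thus $p_m\le q^{(m+1)/2}$, and
$$P(k_T\ne k^*)\le2q+\frac{2q}{1-\sqrt q}\le6q .$$

**(b)** Let $q=e^{-x/24}$. We may assume $q\le1/2$. By (5) we have $p_m\le q^m$, so
$$P(k_T\ne k^*)\le\frac q{1-q}\le2q .$$

**Budget.** Before rounding, FB-BAUB uses $\sum_mN_m\le T$ pulls, and the variant uses $\frac T3\sum_{m=1}^Lm/s_m^2$. For the variant,
$$(u_0,\dots,u_8)=(1,2,3,4,6,8,11,15,20),\qquad(s_1,\dots,s_8)=(1,2,3,3,5,6,8,11),$$
so $\sum_{m=1}^8m/s_m^2<2.82$. For $r\ge0$ we have $s_{9+r}\ge\frac23u_{8+r}\ge\frac{40}3(4/3)^r$. The remaining terms therefore sum to at most
$$\frac9{1600}\sum_{r\ge0}(9+r)\left(\frac9{16}\right)^r=\frac9{1600}\cdot\frac{1152}{49}<0.14 .$$
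The full sum is below $3$, as required. □

### A.4 Proof of Proposition 1

*Proof.* Here $k^*=1$. Since $L\ge2$, the last phase draws $T/9$ fresh rewards from each of three consecutive arms. Condition on the earlier phases.

If arm $1$ has been discarded, an error is certain. Otherwise arm $2$ is also present, and an error occurs whenever $\hat\mu_2>\hat\mu_1$. Since $\hat\mu_2-\hat\mu_1\sim N(-\Delta,18\beta^2/T)$,
$$P(k_T\ne k^*)\ge\Phi\left(-\sqrt{x/18}\right)=e^{-(1+o(1))x/36}\qquad(T\to\infty).$$
On the other hand, (6) is at most $(2L+2)e^{-x/24}$, which is smaller for all large $T$. □
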